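# Minimax Regret of Online Convex Optimization with a Cache of Actions: A Pólya Trichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

We study switching-constrained online convex optimization when returning to a stored action is free. The player has a cache of $m$ actions and may load at most $K$ actions in $T$ rounds. The adversary sees each action before choosing the loss. For $m=1$, Chen, Yu, Lawrence and Karbasi showed that the minimax regret is $\Theta(T/\sqrt K)$ in every dimension. We show that a cache divides this rate by $\sqrt m$ on the line, by $\sqrt{\log m}$ in the plane, and by at most a constant in dimension three or more, until the unconstrained rate $\sqrt T$ is reached. In particular, optimal regret requires $\Theta(\sqrt T)$, $\Theta(T/\log T)$ or $\Theta(T)$ distinct actions, respectively. These are the numbers of sites visited by a $T$-step simple random walk. The planar case rests on a result of independent interest: every martingale in $\mathbb Z^2$ with total variance $V$ visits $O(V/\log V)$ sites in expectation. We prove this with a convex potential obtained from optimal transport.

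## 1 Introduction

In online convex optimization (OCO), a player repeatedly picks an action, an adversary answers with a convex loss, and the player is compared with the best fixed action in hindsight. When changing the action is expensive, it is natural to cap the number of changes. Chen, Yu, Lawrence and Karbasi [12] solved this game against an adversary who sees the current action. With fewer than $K$ switches, the minimax regret is $\Theta(T/\sqrt K)$, and the dimension affects only the constant.

They motivate the cap by cache misses and by the cost of hiring an expert. In such examples, much of the cost lies in acquiring an action that one does not already have. Their model, however, charges as much for returning to the previous action as for a new one. We ask: *what is it worth to keep old actions?*

Let $B$ be the closed Euclidean unit ball of $\mathbb R^n$. The player has an initially empty cache with room for $m$ points. In round $t$ she plays $x_t\in B$. If $x_t$ is not in the cache, she must *load* it, evicting a point of her choice if the cache is full. The adversary sees her move and reveals a convex $1$-Lipschitz loss $f_t:B\to\mathbb R$. At most $K$ loads are allowed. The minimax regret is
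$$
\mathcal R(T,K,m)=\inf_{x_1}\sup_{f_1}\cdots\inf_{x_T}\sup_{f_T}\Big(\sum_{t=1}^T f_t(x_t)-\min_{x\in B}\sum_{t=1}^T f_t(x)\Big),
$$
where each infimum includes the eviction and ranges over moves that respect the budget.

We assume $1\le m\le K\le T$. The case $m=1$ is the game of [12]. The case $m=K$ allows $K$ distinct actions, chosen online, with unlimited switching among them. Logarithms are natural, and all implied constants are universal.

## 2 Related Work

Without constraints, gradient descent has regret $O(\sqrt T)$ [22], which is optimal [2]. The closest work to ours is [12], whose mini-batching upper bound we reuse. Its lower bounds make the adversary react to each switch, so they do not apply when switches inside a cache are free. Switching budgets against an oblivious adversary are studied in [4] for experts and in [19, 3] for OCO. Wang et al. [21] bound the distance that the player moves. A small pool of reusable actions appears in [9, 6], where it constrains the comparator instead of the player.

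Dvoretzky and Erdős [13] showed that planar simple random walk visits about $\pi T/\log T$ sites in $T$ steps. Less is known for walks that adapt to their past. Menshikov and Popov [17] give lower bounds on the range of uniformly elliptic martingales. Angel, Holmes and Ramírez [5] give a sublinear upper bound for the balanced excited random walk of [8]. Qin [18] bounds the range of a variant of that walk using a potential generated by the visited vertices. We know of no earlier bound of the Dvoretzky–Erdős order for arbitrary martingales.

Several ingredients of our proofs have precedents. Following the posterior mean of a hidden optimum is a familiar device in repeated games and minimax analysis [7, 1, 11, 15]. Combining randomized rounding with Brouwer's theorem follows Kakade and Foster [14]. Le [16] proved that the Green's function of the linearized Monge–Ampère operator is logarithmic in the plane. Our Lemma 10 is a finite-increment analogue that needs no smoothness, and it uses the same kind of logarithmic cutoff.

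## 3 Contributions

Define
$$
G_1(m)=m,\qquad G_2(m)=1+\log m,\qquad G_n(m)=1\quad(n\ge3).
$$

**Theorem 1 (Minimax regret with a cache).** *For all $n$ and all $1\le m\le K\le T$,*
$$
\mathcal R(T,K,m)=\Theta\Big(\sqrt T+\frac{T}{\sqrt{K\,G_n(m)}}\Big).
$$
*The lower bound uses only linear losses, and it also holds for the expected regret of randomized players.*

Section 4 proves the lower bound and Section 5 the upper bound. Taking $m=1$ recovers the rate of [12]. Taking $m=K$ gives the following.

**Corollary 2 (Distinct actions).** *With at most $K\ge2$ distinct actions, the minimax regret has the order shown below.*

| Dimension | Minimax regret | Distinct actions needed for $O(\sqrt T)$ regret |
|---|---|---|
| $n=1$ | $\sqrt T+T/K$ | $\Theta(\sqrt T)$ |
| $n=2$ | $\sqrt T+T/\sqrt{K\log K}$ | $\Theta(T/\log T)$ |
| $n\ge3$ | $T/\sqrt K$ | $\Theta(T)$ |

Thus a growing cache helps by more than a constant factor exactly in the dimensions where, by Pólya's theorem, random walk is recurrent. In those dimensions it also creates a phase transition, which the game of [12] does not have: loads beyond $T/G_n(m)$ no longer improve the rate.

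The first and third rows have short proofs. The difficulty is the upper bound in the plane, where we must rule out an adversary who explores more efficiently than a random walk.

**Theorem 3 (Range of a planar martingale).** *Let $Z_0,\dots,Z_T$ be a square-integrable martingale with values in $\mathbb Z^2$, and let $V=\mathbb E\|Z_T-Z_0\|^2\ge1$. Then*
$$
\mathbb E\,\big|\{Z_0,\dots,Z_T\}\big|=O\Big(\frac{V}{1+\log V}\Big).
$$

Simple random walk shows that this order is attained. The theorem assumes no ellipticity, Markov property or bound on the steps. For example, it gives expected range $O(T/\log T)$ for every walk that takes fair horizontal or vertical unit steps according to any rule based on its past. We prove it in Section 6.

Finally, as the dimension grows, a cache does not even improve the leading constant.

**Proposition 4 (The constant in high dimension).** *For $n\ge4$ and every $m$,*
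$$
\Big(1-O\Big(\frac{\log n}{n}\Big)\Big)\frac T{\sqrt K}\le\mathcal R(T,K,m)\le\Big\lceil\frac TK\Big\rceil\sqrt K .
$$

The proof is in Appendix B.

## 4 Lower Bound

Our adversaries hide a martingale in $B$ and make the player pay for her distance from it.

**Lemma 5 (Tracking).** *Let $c_0=0$. Suppose that, after seeing $x_t$, the adversary draws $c_t\in B$ with conditional mean $c_{t-1}$ given everything so far. She then plays $f_t(x)=w_t\cdot x$, where $w_t=(x_t-c_t)/\|x_t-c_t\|$, or $w_t=0$ if $x_t=c_t$. The expected regret is at least $\mathbb E\sum_t\|x_t-c_t\|$.*

*Proof.* The regret is at least $\sum_t w_t\cdot(x_t-c_T)$. The martingale property gives $\mathbb E[w_t\cdot(c_t-c_T)]=0$, and $w_t\cdot(x_t-c_t)=\|x_t-c_t\|$. ∎

**Proposition 6.** *The minimax regret is $\Omega\big(\sqrt T+T/\sqrt{KG_n(m)}\big)$.*

*Proof.* Independent random signs in one coordinate force expected regret $\Omega(\sqrt T)$, so it remains to obtain the second term.

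Let $(W_i)$ be simple random walk on $\mathbb Z^d\subseteq\mathbb R^n$, where $d=\min\{n,3\}$. Put $g(\ell)=\sum_{i=0}^{\ell-1}\mathbb P(W_i=0)$. For a constant $A\ge1$, let $\ell=\lceil AmG_n(m)\rceil\le2Am^2$. The standard estimate $\mathbb P(W_i=0)=O((i+1)^{-d/2})$ gives $g(\ell)=O(\sqrt A\,G_n(m))$ in each of the three cases. We can therefore fix a universal $A$ such that $\ell\ge96\,m\,g(\ell)$.

Set $J=\lceil K/m\rceil$ and $N=J\ell$. Then
$$
96Kg(\ell)\le N\le4AKG_n(m).
$$
If $N>T$, the second term is $O(\sqrt T)$ and we are done. Otherwise, divide the first $Nb$ rounds into $N$ blocks of length $b=\lfloor T/N\rfloor$.

Let $\epsilon=1/(3\sqrt N)$, and let $\theta$ be the first index with $\|W_\theta\|\ge2\sqrt N$. In block $i$ the adversary uses $c_t=\epsilon W_{i\wedge\theta}\in B$. After the last block she leaves $c_t$ unchanged. Doob's inequality gives $\mathbb P(\theta\le N)\le1/4$.

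Call block $i$ *covered* if some action played in it is at distance less than $\epsilon/2$ from $\epsilon W_i$. Group the blocks into $J$ segments of $\ell$ consecutive blocks. Let $k_j$ be the number of distinct actions played in segment $j$. Each of these was either cached when the segment began or loaded during it. Hence $\sum_jk_j\le mJ+K\le3K$.

Let $I_j$ count the ordered pairs $(i,i')$ in segment $j$ with $W_i=W_{i'}$, so that $\mathbb EI_j\le2\ell g(\ell)$. An action is at distance less than $\epsilon/2$ from at most one point of $\epsilon\mathbb Z^d$. By Cauchy–Schwarz, segment $j$ therefore has at most $\sqrt{k_jI_j}$ covered blocks. The expected total number of covered blocks is at most
$$
\mathbb E\sqrt{3K\textstyle\sum_jI_j}\le\sqrt{6KNg(\ell)}\le N/4 .
$$

When $\theta>N$, each uncovered block contributes at least $b\epsilon/2$ to the sum in Lemma 5. The expected regret is thus at least
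$$
\frac{b\epsilon}2\Big(N-\frac N4-\frac N4\Big)\ge\frac{T}{24\sqrt N}=\Omega\Big(\frac T{\sqrt{KG_n(m)}}\Big). \qquad∎
$$

## 5 Upper Bound

### 5.1 Dimension $n>2$

Here the mini-batching strategy of [12] is already of optimal order.

**Proposition 7.** *In every dimension, $\mathcal R(T,K,m)\le\lceil T/K\rceil\sqrt K$.*

*Proof.* Pad the game with zero losses to obtain $K$ blocks of length $\lceil T/K\rceil$, and play one action per block. Run projected gradient descent from $0$, with step size $1/\sqrt K$, on the block averages of the losses. Its regret on these averages is at most $\sqrt K$ [22]. ∎

### 5.2 Dimension $n\le2$

We show that against every adversary, the player has a response in which she only needs to follow a martingale. The number of loads is then controlled by the following local version of the range.

Fix an integer $L\ge1$ and a path $z_0,\dots,z_T$. Let $\tau_0=0$. Let $\tau_{i+1}$ be the first $t>\tau_i$ with $\|z_t-z_{\tau_i}\|>L$, or $T+1$ if there is none. The nonempty intervals $[\tau_i,\tau_{i+1})$ are the *windows*. The *cell* of a point is its coordinatewise floor. Let $\mathcal N_L$ be the sum, over all windows, of the number of distinct cells visited in that window.

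**Proposition 8 (Windowed range).** *There is a universal $C_0\ge1$ with the following property. If $n\le2$ and $Z$ is a square-integrable martingale in $\mathbb R^n$ taking countably many values, then*
$$
\mathbb E\,\mathcal N_L\le C_0\,\frac{L^2+V}{G_n(L)},\qquad V=\mathbb E\|Z_T-Z_0\|^2 .
$$

This is proved in Section 6. Together with Propositions 6 and 7, the next result completes the proof of Theorem 1.

**Proposition 9.** *If $n\le2$, then $\mathcal R(T,K,m)=O\big(\sqrt T+T/\sqrt{KG_n(m)}\big)$.*

*Proof.* Write $G=G_n$ and note that $G(2s)\le2G(s)$. Let $a=24C_0$, and fix a power of two $m_0\ge a^2$. If $m<2m_0$, Proposition 7 suffices. Otherwise, round $K$ and $m$ down to powers of two. This only restricts the player and changes $KG(m)$ by a factor of at most $4$.

**Step 1: a finite game.** Define $J$ by $2^{-J}K=m_0$. For $1\le j\le J$, put
$$
k_j=2^{-j}K,\qquad m_j=\min\{m,k_j\},\qquad\epsilon_j=\frac{2a}{\sqrt{k_jG(m_j)}} .
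$$
For $c\in B$, define a random point as follows. Round each coordinate of $c$, independently and without bias, to a neighboring multiple of $\epsilon_j$, and project the result onto $B$. Call its law $\pi_j(c)$. All these laws are supported on one finite set $\mathcal X_j$, and their probabilities are continuous in $c$. A sample from $\pi_j(c)$ is within $2\epsilon_j$ of $c$.

We restrict the player in two ways. First, she always evicts the least recently used point (LRU [20]), so her actions determine her loads. Second, she plays in stages. In stage $j\le J$ she must play in $\mathcal X_j$, and the stage ends with the round of its $k_j$-th load. In stage $J+1$ she must repeat her last action. For that stage, let $\pi_{J+1}(c)$ be the point mass at this action and let $\epsilon_{J+1}=1$.

The permitted action sequences form a finite tree, and each uses at most $\sum_jk_j<K$ loads.

Fix $v<\mathcal R(T,K,m)$. The restricted game also has value greater than $v$. At any position of value greater than $v$, every move of the player has a reply that keeps the value greater than $v$. Fix such replies. Each $f_t$ is now a function of $x_1,\dots,x_t$, and every permitted sequence has regret greater than $v$. We will construct a random permitted sequence with small expected regret.

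**Step 2: a self-consistent martingale.** We assign a point $c(\sigma)\in B$ to each history $\sigma$ of actions, by backward induction. At a leaf, $c(\sigma)$ is a minimizer of $\sum_tf_t$. At an internal history whose next round belongs to stage $j$, Brouwer's theorem gives a solution of
$$
c(\sigma)=\sum_x\pi_j\big(c(\sigma)\big)(x)\;c(\sigma x).
$$
Indeed, once the points $c(\sigma x)$ are fixed, the right side is a continuous map of $B$ into itself.

At history $\sigma$, draw the next action from $\pi_j(c(\sigma))$. Then $Z_t=c(x_1,\dots,x_t)$ is a martingale in $B$, and $Z_T$ is a best action in hindsight. Jensen's inequality gives $\mathbb E[f_t(Z_T)\mid x_1,\dots,x_t]\ge f_t(Z_t)$. Therefore
$$
v<\sum_{t=1}^T\mathbb E\|x_t-Z_t\|\le\sum_{t=1}^T\mathbb E\|x_t-Z_{t-1}\|+\sqrt T. \tag{1}
$$
The last step uses Cauchy–Schwarz and $\sum_t\mathbb E\|Z_t-Z_{t-1}\|^2\le1$.

**Step 3: late stages are unlikely.** Condition on a history of length $s$ after which stage $j\le J$ begins. Let $L=\lfloor m_j^{1/n}/a\rfloor$. Since $m_j\ge a^2$, we have $L\ge1$ and $L\ge m_j^{1/n}/(2a)$. Since $a\ge4$, it follows that
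$$
(2L+2)^n\le m,\qquad\frac{L^2}{G(L)}\le L^n\le\frac{k_j}a,\qquad G(m_j)\le2a\,G(L).
$$

Consider the windows of the martingale $(Z_t/\epsilon_j)_{t\ge s}$, whose total variance is at most $\epsilon_j^{-2}$. During stage $j$, the action $x_{t+1}$ comes from a corner of the cell of $Z_t/\epsilon_j$. A single window therefore produces at most $(2L+2)^n\le m$ distinct actions in this stage.

LRU evicts a point only after $m$ other points have been played since its last use. Hence each of these actions is loaded at most once during the window. A cell has at most four corners, so stage $j$ makes at most $4\mathcal N_L$ loads. By Proposition 8, the conditional expectation of this number is at most
$$
4C_0\frac{L^2+\epsilon_j^{-2}}{G(L)}\le4C_0\Big(\frac{k_j}a+\frac{k_j}{2a}\Big)=\frac{k_j}4 .
$$
By Markov's inequality, a stage that begins is completed with probability at most $1/4$. Thus stage $j$ is reached with probability at most $4^{1-j}$.

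**Step 4: the regret.** We have $\epsilon_{j+1}\le2\epsilon_j$ for $j<J$, and $\epsilon_{J+1}\le m_0\epsilon_J$. For every $t$, this gives
$$
\mathbb E\|x_t-Z_{t-1}\|\le2\sum_{j=1}^{J+1}4^{1-j}\epsilon_j\le4m_0\epsilon_1=O\Big(\frac1{\sqrt{KG(m)}}\Big).
$$
Substitute this into (1) and let $v$ increase to $\mathcal R(T,K,m)$. ∎

## 6 Range of a Planar Martingale

The classical analysis of simple random walk bounds the probability of hitting each site separately. This fails for a general martingale, which can steer toward any given site and hit it with constant probability. We must show that it cannot do so for many sites at once.

### 6.1 Transport Potential

**Proof overview.** A convex function of a martingale does not decrease in expectation. We maintain a convex function of size $O(M^2)$ on a square of side $M$. Whenever the martingale reaches new ground, we update the function so that its value there rises by $\Omega(\log M)$. In expectation, this can happen only $O(M^2/\log M)$ times.

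A first attempt is to add a logarithmic bump at each new site, but the accumulated bumps can destroy convexity. Instead, we lower the determinant of the Hessian at the new site and solve for the function again. Convexity is then automatic.

Let $Q=[-M/2,M/2]^2$. For continuous $g:Q\to\mathbb R$, put $g^*(y)=\max_{x\in Q}(x\cdot y-g(x))$. The maximizer is unique wherever the convex function $g^*$ is differentiable, hence for almost every $y$. Denote it by $X_g(y)$. Let $\nu_g$ be the image under $X_g$ of Lebesgue measure on $Q$.

We use Brenier's theorem [10] in the following form. If $\rho\ge0$ on $Q$ has integral $M^2$, there is a convex $\psi$ whose gradient pushes Lebesgue measure on $Q$ to $\rho\,dx$. Since $\nabla\psi\in Q$ almost everywhere, we may take $\psi$ Lipschitz on $Q$.

The function $u(x)=\max_{y\in Q}(x\cdot y-\psi(y))$ is convex on all of $\mathbb R^2$ and has a subgradient in $Q$ at every point. For almost every $y\in Q$, the point $\nabla\psi(y)$ maximizes $x\cdot y-u(x)$. Hence $\nu_u=\rho\,dx$.

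**Definition 1 (Transport potential).** For measurable $S\subseteq Q$, let
$$
\rho_S=1+\tfrac12\big(|S|/M^2-\mathbf 1_S\big)\in[\tfrac12,\tfrac32].
$$
The *transport potential* $u_S$ is a function $u$ as above for $\rho=\rho_S$, normalized so that $\int_Qu_S=0$.

**Lemma 10 (Logarithmic gain).** *Let $M\ge10^4$, and let $P\subseteq Q$ be an open axis-parallel unit square disjoint from $S$. Then*
$$
\int_P(u_{S\cup P}-u_S)\ge10^{-4}\log M .
$$

The proof is in Appendix A.

### 6.2 Counting the Visited Sites

*Proof of Proposition 8.* Set $Z_{T+1}=Z_T$ and $\Delta_i=\|Z_{\tau_{i+1}}-Z_{\tau_i}\|$. Orthogonality of martingale increments gives $\mathbb E\sum_i\Delta_i^2=V$. Every window but the last has $\Delta_i>L$, so the expected number of windows is at most $1+V/L^2$.

Each window meets at most $(2L+1)^n$ cells. This proves the claim when $n=1$, and also when $n=2$ and $L<5000$.

Now let $n=2$ and $M=2L+1\ge10^4$. Condition on the past at the start of window $i$, and translate so that $Z_{\tau_i}=0$. For $t$ in the window, the open unit square $P_t$ centered at $Z_t$ lies in $Q$. *Select* $P_t$ if it is disjoint from all squares selected earlier in the window. Every $Z_t$ in the window is at $\ell_\infty$-distance less than $1$ from a selected center. So if $R_i$ squares are selected, the window visits at most $9R_i$ cells.

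Let $U_S(z)$ be the average of $u_S$ over the unit square centered at $z$. This is a convex function of $z$. Since $u_S$ is $(M/\sqrt2)$-Lipschitz and has mean zero on $Q$,
$$
|U_S(z)|\le M(M+\|z\|). \tag{2}
$$

Let $S_t$ be the union of the squares selected in this window before time $t$, and put $Y_t=U_{S_t}(Z_t)$. The set $S_{t+1}$ is known at time $t$. For $t$ in the window, Jensen's inequality and Lemma 10 give
$$
\mathbb E[Y_{t+1}\mid\mathcal F_t]\ge U_{S_{t+1}}(Z_t)\ge Y_t+10^{-4}\log M\cdot\mathbf 1[P_t\text{ is selected}],
$$
where $(\mathcal F_t)$ is the filtration of the martingale. Optional stopping at $\tau_{i+1}$, together with (2), yields
$$
10^{-4}\log M\cdot\mathbb E[R_i\mid\mathcal F_{\tau_i}]\le\mathbb E[M(2M+\Delta_i)\mid\mathcal F_{\tau_i}]\le\mathbb E[3M^2+\Delta_i^2\mid\mathcal F_{\tau_i}].
$$
Summing over the windows gives
$$
\mathbb E\,\mathcal N_L\le\frac{9\cdot10^4}{\log M}\Big(3M^2\big(1+V/L^2\big)+V\Big)=O\Big(\frac{L^2+V}{G_2(L)}\Big). \qquad∎
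$$

*Proof of Theorem 3.* The number of visited sites is at most $\mathcal N_L$ for every $L$. Apply Proposition 8 with $L=\lceil\sqrt V\rceil$. ∎

## 7 Conclusion

We determined the minimax regret of OCO with a cache, up to universal constants, for every horizon, load budget, cache size and dimension. The value of keeping old actions is governed by the recurrence of random walk. In the plane, this is because no martingale explores faster than simple random walk by more than a constant factor.

Two questions remain open. Our upper bound for $n\le2$ is an existence proof, and we do not give an efficient algorithm attaining the planar rate. We also do not know whether the best asymptotic constant in Theorem 3 is the constant $\pi$ of simple random walk.

# Supplementary Material

## A Logarithmic Gain of the Transport Potential

Write $u=u_S$, $u'=u_{S\cup P}$, $\rho=\rho_S$ and $\rho'=\rho_{S\cup P}$. We also write $\rho(D)$ for $\int_D\rho$. Note that
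$$
\rho-\rho'=\tfrac12(\mathbf 1_P-M^{-2}).
$$

We first reduce Lemma 10 to finding a good test function.

**Lemma 11 (Test functions).** *For continuous $\phi:Q\to\mathbb R$, let $\mathcal E(\phi)=\int\phi\rho-\int\phi\,d\nu_{u+\phi}$. Then*
$$
\int_P(u'-u)\ge\int_P\phi-M^{-2}\int_Q\phi-2\mathcal E(\phi).
$$

*Proof.* For continuous $g$ and $k$, testing the maximum that defines $k^*(y)$ at $X_g(y)$ gives $k^*(y)\ge g^*(y)+(g-k)(X_g(y))$. Integrating over $y\in Q$,
$$
\int_Q(k^*-g^*)\ge\int(g-k)\,d\nu_g .
$$
Add this inequality for $(g,k)=(u,u')$, $(u',u+\phi)$ and $(u+\phi,u)$. The left sides cancel, leaving
$$
\int(u'-u)(\rho-\rho')\ge\int\phi\,d\nu_{u+\phi}-\int\phi\rho'=\int\phi(\rho-\rho')-\mathcal E(\phi).
$$
Substitute the formula for $\rho-\rho'$ and use $\int_Qu=\int_Qu'=0$. ∎

Let $x_0$ be the center of $P$, and let $y_0\in Q$ be a subgradient of $u$ at $x_0$. Define
$$
h(x)=u(x)-u(x_0)-y_0\cdot(x-x_0)\ge0,\qquad D_t=\{x\in Q:h(x)\le t\}.
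$$
If $x=X_u(y_0+\xi)$, then $x$ maximizes $\xi\cdot z-h(z)$ over $z\in Q$.

The next estimate is standard in Monge–Ampère theory. Its linear growth in $t$ is what produces a logarithm in the plane.

**Lemma 12 (Area of sublevel sets).** *For all $t>0$, we have $|D_t|\le72t$.*

*Proof.* The set $D_t$ is compact and convex, with nonempty interior. By John's ellipsoid theorem, there are a point $z$ and a positive definite matrix $\Lambda$ with
$$
z+\Lambda B\subseteq D_t\subseteq z+2\Lambda B .
$$
Suppose that $x=X_u(y_0+\xi)$ lies in $z+\frac12\Lambda B$. Every $x'\in x+\frac12\Lambda B$ lies in $D_t$, so
$$
\xi\cdot(x'-x)\le h(x')-h(x)\le t.
$$
Thus $\|\Lambda\xi\|\le2t$, which confines $\xi$ to an ellipse of area $4\pi t^2/\det\Lambda$. Since $\nu_u=\rho\,dx$ and $\rho\ge1/2$,
$$
\frac\pi8\det\Lambda\le\rho\big(z+\tfrac12\Lambda B\big)\le\frac{4\pi t^2}{\det\Lambda}.
$$
Hence $\det\Lambda\le\sqrt{32}\,t$, and $|D_t|\le4\pi\det\Lambda\le72t$. ∎

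**Lemma 13 (Cost of a test function).** *Let $b:[0,\infty)\to[0,1)$ be nonincreasing with bounded support. Put $\varphi(t)=\int_t^\infty b$ and $\phi=\varphi\circ h$. Then*
$$
\mathcal E(\phi)\le216\int_0^\infty t\,b(t)^2\,dt .
$$

*Proof.* Fix $t>0$ and let $\alpha=1-b(t)\in(0,1]$. We claim that
$$
\nu_{u+\phi}(D_t)\ge\alpha^2\rho(D_t). \tag{3}
$$
Take $y=y_0+\xi\in Q$ with $x=X_u(y)\in D_t$, and put $y'=y_0+\alpha\xi$. Then $y'\in Q$ by convexity. Up to an additive constant independent of $z$,
$$
y'\cdot z-(u+\phi)(z)=\alpha\big[\xi\cdot z-h(z)\big]-\big[b(t)h(z)+\varphi(h(z))\big].
$$

The first bracket is concave in $z$ and is maximized over $Q$ at $x$. It is therefore nonincreasing along every segment of $Q$ that starts at $x$. The second bracket is smallest when $h(z)=t$, because $\varphi$ is convex and has subgradient $-b(t)$ at $t$.

For any $z'\in Q\setminus D_t$, the segment from $x$ to $z'$ contains a point $z$ with $h(z)=t$. By the two observations above, the objective at $z$ is at least the objective at $z'$. So some maximizer lies in $D_t$. The maximizer is unique for almost every $y'$, and then $X_{u+\phi}(y')\in D_t$. The map $y\mapsto y'$ multiplies area by $\alpha^2$, which proves (3).

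Now write $\phi=\int_0^\infty b(t)\mathbf 1_{D_t}\,dt$. Using (3) and $1-\alpha^2\le2b(t)$,
$$
\mathcal E(\phi)=\int_0^\infty b(t)\big(\rho(D_t)-\nu_{u+\phi}(D_t)\big)\,dt\le2\int_0^\infty b(t)^2\rho(D_t)\,dt .
$$
Finally, $\rho(D_t)\le\frac32\cdot72t$ by Lemma 12. ∎

*Proof of Lemma 10.* Let $\beta=10^{-3}$ and $H=M^{3/2}$. Set $b(t)=\beta/\max\{t,M\}$ for $t<H$, and $b(t)=0$ otherwise. Define $\phi$ as in Lemma 13. We bound the three terms of Lemma 11.

For $x\in P$, choose a subgradient $y\in Q$ of $u$ at $x$. Then
$$
h(x)\le(y-y_0)\cdot(x-x_0)\le\sqrt2M\cdot\tfrac1{\sqrt2}=M.
$$
Hence $\int_P\phi\ge\varphi(M)=\frac\beta2\log M$.

By Lemma 12,
$$
M^{-2}\int_Q\phi=M^{-2}\int_0^\infty b(t)|D_t|\,dt\le\frac{72\beta H}{M^2}=\frac{72\beta}{\sqrt M}.
$$

By Lemma 13,
$$
2\mathcal E(\phi)\le432\beta^2\Big(\frac12+\log\frac HM\Big)=216\beta^2(1+\log M).
$$

For $M\ge10^4$, Lemma 11 now gives
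$$
\int_P(u'-u)\ge\beta\big(0.284\log M-0.936\big)\ge10^{-4}\log M. \qquad∎
$$

## B The Constant in High Dimension

*Proof of Proposition 4.* The upper bound is Proposition 7. For the lower bound, we apply Lemma 5 with a randomized version of the orthogonal steps used in [2, 12]. Put
$$
N=K+\lfloor K/n\rfloor,\qquad\epsilon=N^{-1/2},\qquad q=n^{-2},\qquad r=q^{1/(n-3)}\epsilon .
$$

A *jump* replaces $c$ by $c'=c+\epsilon\omega$, where $\omega$ is uniform on the unit sphere of a hyperplane orthogonal to $c$. Each jump has mean zero and adds $\epsilon^2$ to $\|c\|^2$. Starting from $0$, the point therefore stays in $B$ for $N$ jumps.

In round $t$, as long as $\|c-x_t\|<r$, the action $x_t$ *requests* a jump. The first $N$ requests of the game are granted. If a further request is made, it is denied, and $c$ never moves again. Let $c_t$ be the position at the end of round $t$.

Fix a point $p$ and let $\Psi_p(c)=\min\{1,(r/\|c-p\|)^{n-3}\}$. The function $z\mapsto\|z-p\|^{3-n}$ is superharmonic on every affine hyperplane, so its mean after a jump is at most $\|c-p\|^{3-n}$. That mean is also at most $\epsilon^{3-n}$. To see this, replace $p$ by its projection onto the affine hyperplane of the jump and apply Newton's shell theorem in $\mathbb R^{n-1}$. Consequently,
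$$
\mathbb E\,\Psi_p(c')\le\min\{q,\Psi_p(c)\}.
$$

By the maximal inequality for nonnegative supermartingales, a granted request by $p$ is followed by another request by $p$ with conditional probability at most $q$. The player uses at most $K$ distinct actions. Hence the expected number of repeat requests, up to and including the first denial, is at most $Kq/(1-q)$.

A denial requires at least $N+1-K>K/n$ repeat requests. By Markov's inequality, it has probability at most $nq/(1-q)\le2/n$. If there is no denial, then $\|x_t-c_t\|\ge r$ in every round. Lemma 5 gives
$$
\mathcal R(T,K,m)\ge\Big(1-\frac2n\Big)rT\ge\frac{(1-2/n)\,n^{-2/(n-3)}}{\sqrt{1+1/n}}\cdot\frac T{\sqrt K}.
$$
The prefactor is $1-O(\log n/n)$. ∎
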